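# RECURSIVE LEARNING IN RECURRENT NETWORKS WITHOUT CONTRACTION: A FIRST-MOMENT BOUNDARY AND NONDIFFERENTIABLE RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Robbins-Monro algorithm for Elman networks without assuming that the feedback is a contraction. Its behavior is governed by the growth rate $\Lambda$ of the expected norm of the state Jacobian. Where $\Lambda<0$ and the data are bounded and weakly dependent, the risk is continuously differentiable. Started in a basin of this region with small harmonic learning rates, the algorithm approaches the stationary points with high probability. Where $\Lambda>0$, given i.i.d. inputs, noisy targets and Gaussian hidden noise, it converges to no generic point for any decreasing nonsummable learning rate. Stability in the usual sense is not enough. We construct bounded i.i.d. inputs and an open set of noise-free tanh networks that forget their initial state exponentially fast, on which the mean output is nowhere differentiable and, for every target of finite variance, the risk is almost nowhere differentiable. In contrast, with Gaussian hidden noise every network with nonnegative or diagonal feedback has $\Lambda<0$, however large its weights.

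## 1. INTRODUCTION

To forecast a target $Y_t$ from the whole history of an input $X_t$, Elman (1990) proposed feeding the hidden layer of a network back to itself. We consider the version

$$h_t=\tanh(Ah_{t-1}+BX_t+b+\sigma\xi_t),\qquad O_t=\beta_0+\beta'h_t, \tag{1.1}$$

where $h_t\in H=[-1,1]^q$ and the $\xi_t$ are independent standard normal vectors, independent of the data. The constant $\sigma\ge0$ is fixed, and $\sigma=0$ gives the ordinary network. The weights $\theta=(A,B,b,\beta_0,\beta)$ can be estimated by the method of Robbins and Monro (1951) (RM), provided the derivative of $h_t$ with respect to $\theta$ is updated along with the state. This is the "real-time recurrent learning" of Williams and Zipser (1989).

For feedforward networks, Kuan and White (1990) (KW) showed that RM estimates follow the gradient flow of the mean squared error when the data are near epoch dependent (NED) on a mixing process. They closed with the problem of recurrent networks. The convergence theorems for recurrent networks known to us assume a contraction, either along all input paths or along all stretches of a reference path (Kuan, Hornik and White, 1994; Kuan and White, 1994; Massé and Ollivier, 2020; Lam, Sirignano and Spiliopoulos, 2025). A global contraction excludes even one bistable unit, which is the simplest device for storing information (Bengio, Simard and Frasconi, 1994).

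It is natural to hope that forgetting can replace contraction. A network that forgets its initial state has NED output, as in the theory of KW. Moreover, the known difficulties of gradient learning are usually traced to bifurcations or to chaos (Doya, 1992; Pascanu, Mikolov and Bengio, 2013; Mikhaeil, Monfared and Durstewitz, 2022). This paper shows that the hope is false and identifies a condition that does work.

Our first results locate the boundary. Let $\Lambda(\theta)$ be the exponential growth rate of the expected norm of $\partial h_n/\partial h_0$. For bounded weakly dependent data we prove a convergence theorem on the region $\Lambda<0$. For i.i.d. inputs, noisy targets and $\sigma>0$, we prove that convergence to generic points of the region $\Lambda>0$ is impossible.

We then show that beyond the boundary there may be no gradient to follow. For a particular bounded i.i.d. input and $\sigma=0$, we find an open set of exponentially forgetting networks on which the population risk is almost nowhere differentiable, whatever the finite-variance target. No choice of NED size can therefore carry the theory of KW over to all recurrent networks.

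Section 2 gives the convergence and nonconvergence theorems, and Section 3 the nondifferentiability theorem. Section 4 applies the convergence theorem to two classes of noisy networks with arbitrarily strong feedback. Section 5 summarizes and lists what remains open. Proofs are collected in the appendix.

## 2. ASYMPTOTIC PROPERTIES OF THE RECURRENT RM ALGORITHM

Write the first equation of (1.1) as $h_t=\Phi_t(h_{t-1},\theta)$. Let $|\cdot|$ denote the Euclidean or spectral norm. For a weight decay constant $\nu\ge0$, the loss and the risk are

$$\ell(y,h,\theta)=\tfrac12(y-\beta_0-\beta'h)^2+\tfrac{\nu}{2}|\theta|^2,\qquad Q(\theta)=\lim_{t\to\infty}E\,\ell(Y_t,h_t,\theta),$$

where the weights are held fixed in the limit. The algorithm starts at time $t_0$ from $\theta_{t_0}=\theta^\circ$, with zero state and zero sensitivity, and computes

$$\hat h_t=\Phi_t(\hat h_{t-1},\theta_t),\qquad \hat D_t=\partial_h\Phi_t\,\hat D_{t-1}+\partial_\theta\Phi_t, \tag{2.1a}$$

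$$\theta_{t+1}=\theta_t-a_t\hat g_t,\qquad \hat g_t=\nabla_\theta\ell+\hat D_t'\nabla_h\ell. \tag{2.1b}$$

The derivatives of $\Phi_t$ are evaluated at $(\hat h_{t-1},\theta_t)$, and those of $\ell$ at $(Y_t,\hat h_t,\theta_t)$. No truncation, clipping or projection is used.

**ASSUMPTION A.1:** $\{V_t\}$ is a stationary sequence of random vectors whose coefficients of absolute regularity are $O(m^{-\mu})$ for some $\mu>0$. The input $X_t$ is a fixed bounded function of $V_t$. The target $Y_t$ is a fixed bounded function of $(V_t,V_{t-1},\dots)$, and $E|Y_t-E(Y_t\mid V_{t-m},\dots,V_t)|=O(m^{-\mu})$.

**ASSUMPTION A.2:** $a_t=a/t$ for some $a>0$.

Assumption A.1 admits $\phi$-mixing and near epoch dependence of any polynomial size. Under Assumption A.2, a large $t_0$ means a small initial learning rate.

Let $\mathcal F_t$ be generated by $(V_s,\xi_s)$, $s\le t$. Let $J_n(\theta,h)=\partial h_n/\partial h_0$, computed with fixed weights $\theta$ and $h_0=h$.

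**DEFINITION 2.1:** The *mean growth rate* of the network is

$$\Lambda(\theta)=\lim_{n\to\infty}n^{-1}\log\varphi_n(\theta),\qquad \varphi_n(\theta)=\operatorname{ess\,sup}\ \sup_{h\in H}E\big(|J_n(\theta,h)|\ \big|\ \mathcal F_0\big).$$

The limit exists, and equals the infimum, because $\varphi_{m+n}\le\varphi_m\varphi_n$. The quantity $\Lambda$ is a moment Lyapunov exponent (Arnold, 1984), and $\Lambda<0$ is a form of contraction on average (Diaconis and Freedman, 1999; Steinsaltz, 1999). It allows arbitrarily long stretches of expansion.

**THEOREM 2.2:** Suppose that Assumption A.1 holds and $\sigma\ge0$.

(a) The set $\{\Lambda<0\}$ is open. On it $Q$ is well defined and has a locally Hölder continuous gradient.

(b) Suppose also that Assumption A.2 holds. Let $G$ be a bounded open set whose closure lies in $\{\Lambda<0\}$, and let $\theta^\circ\in G$ satisfy $Q(\theta^\circ)<\min_{\partial G}Q$. Then, with probability tending to one as $t_0\to\infty$, the estimates remain in a compact subset of $G$, $Q(\theta_t)$ converges, and $\nabla Q(\theta_t)\to0$.

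Both parts also hold when the weights are twice continuously differentiable functions of a parameter $\theta\in\mathbb R^k$.

Because $\varphi_1\le|A|$, the theorem covers contractive networks. In general the sensitivities are unbounded, and the proof uses only a moment of order slightly above one. For the converse we take $\theta$ to be the full list of weights and specialize the data.

**ASSUMPTION B.1:** The $X_t$ are bounded and i.i.d., and $Y_t=m(X_t,X_{t-1},\dots)+e_t$ for a measurable function $m$. The $e_t$ are i.i.d., nondegenerate and independent of the inputs. Here $V_t=(X_t,e_t)$.

**ASSUMPTION B.2:** $\{a_t\}$ is positive and nonincreasing, and $\sum a_t=\infty$.

Call $\theta$ *generic* if $A$ is nonsingular, $A$ has no zero entry, and $\beta\ne0$. The other weights form a closed null set.

**THEOREM 2.3:** Suppose that Assumptions B.1 and B.2 hold and $\sigma>0$. For every starting point, the probability that $\theta_t$ converges to a generic point with $\Lambda>0$ is zero.

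The cause is that the sensitivity exceeds a level $y$ about as often as $y^{-p}$, for some $p<1$. Such tails are familiar for random difference equations (Kesten, 1973) and for sensitivities of chaotic flows (Eyink, Haine and Lea, 2004). Here they must be established while the weights react to the data. The proof is unchanged if $\hat g_t$ is multiplied by an adapted symmetric matrix with eigenvalues in a fixed compact subset of $(0,\infty)$, as in the quick and modified algorithms of KW.

**COROLLARY 2.4:** Suppose that Assumptions A.1, A.2 and B.1 hold and $\sigma>0$, and let $\theta^*$ be generic.

(a) If $\Lambda(\theta^*)<0$ and $\theta^*$ is a strict local minimizer and an isolated stationary point of $Q$, then for $\theta^\circ$ near $\theta^*$, $P(\theta_t\to\theta^*)\to1$ as $t_0\to\infty$.

(b) If $\Lambda(\theta^*)>0$, then $P(\theta_t\to\theta^*)=0$ for all $\theta^\circ$ and $t_0$.

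## 3. STABLE NETWORKS WITH NONDIFFERENTIABLE RISK

Theorem 2.3 would be unremarkable if $\Lambda>0$ occurred only in chaotic networks. We now show that it occurs on open sets of stable networks, and that the criterion itself can break down there.

**DEFINITION 3.1:** The network *forgets exponentially* on a set $U$ of weights if, for some $C<\infty$ and $\rho<1$,

$$E\ \sup_{\theta\in U}\ \sup_{h,\tilde h\in H}|h_n(\theta,h)-h_n(\theta,\tilde h)|\le C\rho^n,\qquad n\ge1.$$

A function $F$ is *$\alpha$-rough* at $\theta$ if $\limsup_{\theta'\to\theta}|F(\theta')-F(\theta)|/|\theta'-\theta|^\alpha=\infty$.

With i.i.d. inputs, exponential forgetting gives a unique stationary state $h_t(\theta)$. This state is almost surely continuous in $\theta$ and is NED of every size. A function that is $\alpha$-rough at a point, with $\alpha\le1$, is not differentiable there.

**ASSUMPTION C.1:** The letters $\omega_t$ are i.i.d. uniform on $\{1,\dots,5\}$. The vectors $\eta_t$ are i.i.d. uniform on $[-1,1]^q$ and independent of the letters. The input $X_t\in\mathbb R^{5+q}$ consists of the five indicators $1\{\omega_t=j\}$ and the vector $\eta_t1\{\omega_t=5\}$.

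**THEOREM 3.2:** For each $\alpha\in(0,1]$ there are $q$, $\sigma_0>0$ and a nonempty open set $U$ of weights, with $\beta_0$ unrestricted, such that the following hold under Assumption C.1.

(a) For $0\le\sigma\le\sigma_0$ the network forgets exponentially on $U$ and has a negative top Lyapunov exponent there, but $\Lambda>0$ on $U$.

(b) For $\sigma=0$ the stationary mean output $EO_t$ is $\alpha$-rough at every point of $U$.

(c) Let $\sigma=0$, and let $Y_t$ be any target of finite variance that is jointly stationary with $(\omega_t,\eta_t)$. Then $Q$ is $\alpha$-rough at every point of $U$, except for at most one value of $\beta_0$ for each value of the other weights. In particular, $Q$ is nondifferentiable almost everywhere on $U$.

(d) If in (c) $|Y_t|\le1$ and $\{(\omega_t,Y_t)\}$ is independent of $\{\eta_t\}$, then $Q$ is nowhere differentiable on the open set $U\cap\{5<\beta_0<6\}$.

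(e) For $0\le\sigma\le\sigma_0$ and under Assumptions B.1 and B.2, the probability that $\theta_t$ converges to a point of $U$ is zero.

The set $U$ is open in the space of all weights of a fully connected network, and the activation is real analytic. The roughness is therefore not confined to a bifurcation surface. It belongs to the population criterion, so more data cannot remove it.

Parts (c) and (e) include the correctly specified case, in which $Y_t$ is the output of a network in $U$ plus independent noise of mean zero and finite variance. Off-line least squares over a compact subset of $U$ still approaches the minimizers of the mean squared error there, by the ergodic theorem for random continuous functions. The agreement between on-line and off-line limits that KW obtain for feedforward models thus fails.

Ribeiro et al. (2020) bound the growth of the Lipschitz constant of a recurrent network's sample loss. Wang, Herbert and Gao (2023) relate the Hölder exponent of a discounted control cost to a positive Lyapunov exponent. Our proof uses a rare word that carries an attracting point onto a repelling one, an idea due to Halperin (see Simon and Taylor, 1985, and Bezerra and Duarte, 2023). Two further steps are needed. Such a word must be made available extremely close to every weight vector, and the infinitely many other words must be prevented from cancelling its effect.

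The vector $\eta_t$ serves only to prevent cancellation. If the fifth letter instead resets the state to zero, as when training on separate sequences, the same proof works with five-valued inputs.

## 4. LEARNING IN EXCITATORY AND DIAGONAL NETWORKS

The networks of Section 3 fold their state space repeatedly. When there is no folding, any amount of hidden noise makes the condition of Theorem 2.2 automatic.

**PROPOSITION 4.1:** Suppose that Assumption A.1 holds and $\sigma>0$. If $A$ has nonnegative entries, or if $A$ is diagonal, then $\Lambda(\theta)<0$.

**ASSUMPTION D.1:** $\sigma>0$ and $\nu>0$. Either $A$ is restricted to be diagonal, or each entry of $A$ is the square of a coordinate of $\theta$.

**COROLLARY 4.2:** Suppose that Assumptions A.1, A.2 and D.1 hold, and let $\theta^\circ$ be arbitrary. With probability tending to one as $t_0\to\infty$, $\{\theta_t\}$ is bounded, $Q(\theta_t)$ converges and $\nabla Q(\theta_t)\to0$.

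No bound is placed on the feedback weights. The corollary therefore covers strongly bistable units, which hold their sign for very long periods.

## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

Under the assumptions of Corollary 2.4, the sign of the mean growth rate decides whether recurrent RM learning can converge to a generic isolated minimizer. Contraction is not needed for convergence, and exponential forgetting is not sufficient. Forgetting does not even ensure that the risk has a gradient at typical weights.

Several cases are not settled here. We say nothing about $\Lambda=0$. The general converse requires hidden noise, and for $\sigma=0$ we prove nonconvergence only on the set $U$. Our networks are large, and the least number of hidden units for which Theorem 3.2 holds is unknown. We also do not know whether that theorem holds for tanh networks with finitely many input values and no resets.

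Finally, our nonconvergence results do not cover clipped gradients. Clipping removes the large steps, but on $U$ its mean direction cannot be the gradient of the risk, which almost nowhere exists. It would be useful to know what such algorithms estimate.

## MATHEMATICAL APPENDIX

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $J_{s,t}$ for $\partial h_t/\partial h_s$ with fixed weights.

**PROOF OF THEOREM 2.2:** We use only that $\Phi_t$ and $\ell$ have first and second derivatives bounded uniformly in the data, for $\theta$ in a bounded set. This covers the reparametrized case.

(a) Each $\varphi_n$ is continuous, so $\{\Lambda<0\}$ is open. On a compact subset $K$, submultiplicativity gives $\varphi_n\le C\rho^n$ with $\rho<1$. Hence, for $\mathcal F_s$-measurable $\theta\in K$ and $h\in H$,

$$E\big(|J_{s,t}(\theta,h)|\ \big|\ \mathcal F_s\big)\le C\rho^{t-s}. \tag{a.1}$$

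Integration along a segment of $H$ shows that two runs with the same weights are within $C\rho^n$ in $L_1$ after $n$ common steps. The fixed-weight sensitivity $D_t=\sum_sJ_{s,t}\,\partial_\theta\Phi_s$ is bounded in $L_1$.

Let $g_t^m(\theta,h)$ be the gradient in $\theta$ of the loss at time $t$, for the run started from $h$ at time $t-m$. For some $C_1>1$, it is bounded by $C_1^m$ and is Lipschitz in $(\theta,h,Y_t)$ with constant $C_1^m$. For $j\le m$ the chain rule gives

$$g_t^m(\theta,h)=g_t^j(\theta,h_{t-j})+(J_{t-j,t}D_{t-j})'\nabla_h\ell.$$

Take $j=\lceil cm\rceil$ with $c$ small. If $m'\ge m$ and the arguments are measurable at the starting times of the respective runs, then for some $\rho_1<1$

$$E|g_t^m(\theta,h)-g_t^{m'}(\theta,h')|\le C\rho^j+CC_1^j\rho^{m-j}\le C\rho_1^m. \tag{a.2}$$

Let $Q_m$ be the expected loss after $m$ steps from zero. Then $Q_m\to Q$ uniformly on $K$. By (a.2), $\nabla Q_m=Eg_t^m(\cdot,0)$ converges uniformly at a geometric rate. Since $\nabla Q_m$ is Lipschitz with constant $C_1^m$, the limit is Hölder. This proves (a).

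(b) Let $K\subset\{\Lambda<0\}$ be a compact neighborhood of $\bar G$. Choose $N$ with $\varphi_N\le1/4$ on $K$. Because $J_N$ is bounded, there is $p>1$ with $E(|J_N|^p\mid\mathcal F_0)\le2^{-p}$ on $K\times H$. Choose $\delta\in(0,1)$ with $p(1-\delta)>1$, and let

$$T^*=\inf\{t\ge t_0:\ \theta_t\notin G\ \text{ or }\ |\hat D_t|>t^{1-\delta}\}.$$

For $t<T^*$ we have $|\theta_{t+1}-\theta_t|\le Ct^{-\delta}$. Thus $\theta_t\in K$ for $t\le T^*$ when $t_0$ is large.

We first bound the sensitivities. Freezing the weights for $N$ steps gives, for $t_0+N\le t\le T^*$,

$$|\hat D_t|\le\big(|J_{t-N,t}(\theta_{t-N},\hat h_{t-N})|+Ct_0^{-\delta}\big)|\hat D_{t-N}|+C.$$

The numbers $x_t=\|\hat D_t1\{t\le T^*\}\|_p$ therefore satisfy $x_t\le\frac34x_{t-N}+C$ and are bounded. By Markov's inequality,

$$P\big(T^*<\infty,\ |\hat D_{T^*}|>(T^*)^{1-\delta}\big)\le C\sum_{t\ge t_0}t^{-p(1-\delta)}\to0. \tag{a.3}$$

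We next bound the accumulated gradient error. Let $\psi$ be either $\nabla Q$ or a constant vector, and put

$$r_t=1\{t<T^*\}\,\psi(\theta_t)'\big(\hat g_t-\nabla Q(\theta_t)\big).$$

Consider a block $T\le t<2T$ with $T=2^it_0$. Set $w=\lceil T^{\delta/2}\rceil$ and $m=\lceil c\log T\rceil$, with $c$ so small that $C_1^m\le CT^{\delta\min(1,\mu)/4}$. Below, $\gamma>0$ may decrease from line to line. The terms with $t<t_0+w$ contribute at most $Cw/T$ to $E\sum a_t|r_t|$, so we omit them.

Write $\bar\theta=\theta_{t-w}$. On $\{t<T^*\}$ the weights stay within $CT^{-\delta/2}$ of $\bar\theta$ during $[t-w,t]$. Hence

$$|\hat g_t-g_t^m(\bar\theta,\hat h_{t-m})|\le C\big(|J_{t-m,t}(\bar\theta,\hat h_{t-m})|+C_1^mT^{-\delta/2}\big)\big(1+|\hat D_{t-m}|\big).$$

Define

$$\zeta_t=1\{t-w<T^*\}\,\psi(\bar\theta)'\big(g_t^m(\bar\theta,0)-\nabla Q_m(\bar\theta)\big).$$

The preceding bound, (a.1), (a.2), the boundedness of $x_t$ and part (a) give $E|r_t-1\{t<T^*\}\zeta_t|\le CT^{-\gamma}$.

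Replace $Y_t$ by its conditional expectation given the last $\lfloor w/2\rfloor$ values of $V$, and apply absolute regularity across the remaining gap. This gives

$$E\big|E(\zeta_t\mid\mathcal F_{t-w})\big|\le CC_1^mw^{-\mu}\le CT^{-\gamma}.$$

Along each residue class modulo $w$, the variables $\zeta_t-E(\zeta_t\mid\mathcal F_{t-w})$ are martingale differences bounded by $CC_1^m$. By Doob's inequality, the largest of their $a_t$-weighted partial sums over the block has expected absolute value at most $CC_1^m(w/T)^{1/2}\le CT^{-\gamma}$. Summing over blocks, we find that

$$\sum_t a_tr_t\ \text{ converges a.s.},\qquad E\sup_u\Big|\sum_{t\le u}a_tr_t\Big|\le Ct_0^{-\gamma}. \tag{a.4}$$

Now take $\psi=\nabla Q$. For $t<T^*$, Hölder continuity of the gradient gives

$$Q(\theta_{t+1})-Q(\theta_t)=-a_t|\nabla Q(\theta_t)|^2-a_tr_t+O(t^{-1-\gamma}|\hat g_t|).$$

Thus the process $Q(\theta_t)-Q(\theta^\circ)+\sum_{u<t}a_u|\nabla Q(\theta_u)|^2$, stopped at $T^*$, converges almost surely. Its supremum tends to zero in probability as $t_0\to\infty$. With probability tending to one, $Q(\theta_t)$ therefore stays below $\min_{\partial G}Q$ by a fixed margin up to time $T^*$. The steps are uniformly small, so the estimates then keep a fixed distance from $\partial G$. Together with (a.3), this gives $P(T^*=\infty)\to1$.

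On $\{T^*=\infty\}$, nonnegativity of $Q$ implies that $\sum a_t|\nabla Q(\theta_t)|^2<\infty$ and that $Q(\theta_t)$ converges. By (a.4) with constant $\psi$, $|\theta_u-\theta_t|\le C\log(u/t)+o(1)$ uniformly in $u\ge t$. If $|\nabla Q(\theta_t)|\ge2\epsilon$ infinitely often, then $|\nabla Q(\theta_u)|\ge\epsilon$ on infinitely many intervals $[t,(1+c)t]$. This contradicts the finiteness of the sum. ∎

The nonconvergence proofs share one lemma. Let $W$ be a bounded open set of weights, and let $\iota$ be a direction in weight space involving only $(A,B,b)$. A *$W$-run* is obtained by running (2.1a) from some time $s$, with $\mathcal F_{s-1}$-measurable initial values and arbitrary $\mathcal F_{t-1}$-measurable weights $\theta_t\in W$. For such a run let $d_t=\hat D_t\iota$, and let $\hat O_t$ be the output.

**LEMMA A.1:** Let Assumptions B.1 and B.2 hold. Suppose that for some $\epsilon>0$ every $W$-run satisfies

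$$P\Big(\max_{T/2\le t\le T}|(Y_t-\hat O_t)\beta_t'd_t|\ge T^{1+\epsilon}\Big)\to1\qquad(T\to\infty). \tag{a.5}$$

Then the estimates (2.1) converge to a point of $W$ with probability zero.

**PROOF:** It suffices to show that $E_s=\{\theta_t\in W\text{ for all }t\ge s\}$ is null for each $s$. From time $s$ on, replace any $\theta_t\notin W$ by a fixed point of $W$. This defines a $W$-run that agrees with the algorithm on $E_s$. On $E_s$ the steps are bounded, and so is $a_t|(Y_t-\hat O_t)\beta_t'd_t|$. But $\sum a_t=\infty$ implies that $a_T\ge T^{-1-\epsilon/2}$ for infinitely many $T$. Monotonicity of $a_t$ and (a.5) now give $P(E_s)=0$. ∎

Because $e_t$ is nondegenerate, we also have

$$P\big(|Y_t-\hat O_t|\ge c\ \big|\ \mathcal F_{t-1},X_t,\xi_t\big)\ge c. \tag{a.6}$$

**PROOF OF THEOREM 2.3:** Fix a generic $\theta^*$ with $\Lambda(\theta^*)>0$, and write $A,\beta$ for its components. We verify (a.5) for a neighborhood $W$ of $\theta^*$. This suffices, because countably many such neighborhoods cover the points in question.

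Let $u_t$ be the argument of tanh in (1.1), and let $S(u)=\operatorname{diag}(1-\tanh^2u_i)$. Take $\iota$ to be the direction of the first hidden bias. With $\mathbf e_i$ the coordinate vectors,

$$d_t=S(u_t)(A_td_{t-1}+\mathbf e_1). \tag{a.7}$$

The conditional densities of $u_t$ given $\mathcal F_{t-1}$ are uni&#8203;formly bounded, uni&#8203;formly tight, and bounded away from zero on each compact set. As $u$ ranges over a cube, the matrices $S(u)$ span all diagonal matrices.

*Step 1: expansion in every direction.* Let $\psi_n(h)=E|J_n(\theta^*,h)|$. Choose a cube $I$ with $|A|P(u_1\notin I)\le1/2$ for all initial states. Conditioning on the first step gives

$$\varphi_{n+1}\le\tfrac12\varphi_n+C\chi_n,\qquad \chi_n=\int_I\psi_n(\tanh u)\,du.$$

Since $\varphi_n\to\infty$, the $\chi_n$ are unbounded. Next, for all $q\times q$ matrices $M$ and vectors $v$,

$$\int_I\!\int_I|MAS(u_2)AS(u_1)Av|\,du_1du_2\ge c|M||v|.$$

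Indeed, if the integral vanishes, then $(MA\mathbf e_j)A_{ji}(Av)_i=0$ for all $i,j$. By genericity $M=0$ or $v=0$, and compactness of the unit spheres gives the bound.

Given $(u_1,u_2,u_3)$, the matrix $J_{3,n+3}$ is distributed as $J_n(\theta^*,\tanh u_3)$. Taking $M=J_{3,n+3}S(u_3)$, we obtain $E|J_{n+3}(\theta^*,h)v|\ge c\chi_n|v|$ for all $h,v$. So there is $N$ such that

$$E|J_N(\theta^*,h)v|\ge4|v|\quad\text{for all }h,v. \tag{a.8}$$

*Step 2: large sensitivities become larger.* Since $J_N$ is bounded, (a.8) gives $E|J_Nv|^p\ge3|v|^p$ for some $p\in(0,1)$. In a $W$-run, $d_{t+N}=\tilde Jd_t+O(1)$, where $\tilde J$ is uniformly close to $J_{t,t+N}(\theta^*,\hat h_t)$ if $W$ is small. Hence

$$E(|d_{t+N}|^p\mid\mathcal F_t)\ge2|d_t|^p-C_0,$$

and $2^{-j}(|d_{t+jN}|^p-C_0)$ is a submartingale in $j$.

Suppose that $C_0+1\le|d_t|^p<y^p$. Stop when $|d_{t+jN}|\ge y$ or when $j=\lceil\log_2(2y^p)\rceil$. If $\pi$ is the conditional probability of reaching $y$, optional stopping gives $1\le(Cy)^p\pi+1/2$. Thus $\pi\ge cy^{-p}$.

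*Step 3: reaching the initial level.* For every $d_0$ there is a finite sequence $u_1,\dots,u_n$ for which (a.7), with $A_t=A$, gives $|d_n|^p>C_0+1$. To see this, suppose first that $Ad_0+\mathbf e_1\ne0$. Two choices of $u_1$ then give different values of $d_1$. By (a.8), a common continuation makes their difference arbitrarily large, so one of them becomes large. If $Ad_0+\mathbf e_1=0$, then $d_1=0$, and the argument applies one step later.

The set $\{|d_0|^p\le C_0+1\}$ is compact. By continuity and the lower bound on the densities, after shrinking $W$, a $W$-run reaches the level $C_0+1$ in a bounded number of steps with conditional probability at least $c$.

*Step 4: transmission to the output.* For each unit vector $v$, some $\beta_jA_{ji}(Av)_i$ is nonzero. Hence $\beta'S(u_2)AS(u_1)Av\ne0$ for some $u_1,u_2$. By compactness, and shrinking $W$ again, $|\beta_{t+2}'d_{t+2}|\ge c|d_t|-C$ with conditional probability at least $c$.

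Apply Steps 3, 2 and 4 in turn, and then (a.6). For large $y$, every window of length $C\log y$ contains a time with $|(Y_t-\hat O_t)\beta_t'd_t|\ge y$, with conditional probability at least $cy^{-p}$. Take $y=T^{1+\epsilon}$ with $p(1+\epsilon)<1$. The interval $[T/2,T]$ contains at least $cT/\log T$ disjoint windows, so (a.5) follows. ∎

**PROOF OF COROLLARY 2.4:** For (a), apply Theorem 2.2 to a small ball about $\theta^*$. Part (b) is a case of Theorem 2.3. ∎

**PROOF OF THEOREM 3.2:** Choose $L\ge10^{13}$ with $(8/L)^\alpha<1/125$. Let $\delta>0$ be the minimum of the derivative of $\tanh(Ls)$ on $[-3,3]$, and put

$$\varepsilon=\min\{\delta/8,\ (2L)^{-2}\}.$$

*Step 1: the network.* Name the five letters *clear, sine, cosine, lock* and *restart*. The network will imitate a system with a real state $s$ and a flag, equal to 0 ("open") or 1 ("locked"). The first four letters replace $s$ by $f(s)$ as follows.

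| Flag | Letter | $f(s)$ | New flag |
|---|---|---|---|
| open | clear | $0$ | open |
| open | sine | $\sin Ls$ | open |
| open | cosine | $\cos Ls$ | open |
| open | lock | $\tanh Ls$ | locked |
| locked | any of the four | $\tanh Ls$ | locked |

Regard the table as a function of the letter indicators and of $y\in\mathbb R^2$, where $|y_1|\le3$ and $y_2$ is within $1/4$ of 0 or 1. This function extends to a smooth one. Finite linear combinations of tanh units approximate any continuously differentiable function, together with its first derivatives, uniformly on compact sets (Hornik, 1991, Theorem 3). Hence the table is approximated in $C^1$, as closely as we wish, by

$$y\mapsto P\tanh(\Gamma y+B^\circ_j),\qquad j=1,\dots,4.$$

Append one unit whose argument is zero for these letters, and choose its column of $P$ so that $P\mathbf 1=0$. Let $q$ be the number of units, $P_1,P_2$ the rows of $P$, and $\Gamma_1$ the first column of $\Gamma$.

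The reference weights are $A^\circ=\Gamma P$, $b=0$ and the columns $B_j^\circ$. The restart column is $M^2\mathbf 1$, and the matrix multiplying $\eta_t$ is $MI$, where $M$ will be large.

Put $s=P_1h$. Call $h\in H$ open or locked if $|s|\le2$ and $P_2h$ is within $1/4$ of 0 or 1, respectively. Each of these two sets is convex, and $h=0$ is open. Adding $\zeta\Gamma_1$ to the column of a letter will be called *shifting* that letter by $\zeta$. At the reference weights, a shift replaces $s$ by $s+\zeta$. Define the norm $\|v\|=|P_2v|+\kappa|v|$, where $0<\kappa\le q^{-1/2}$ and $\kappa|\Gamma|\le\varepsilon/4$.

For an open or locked state, one of the first four letters, and a shift $|\zeta|\le1$, the successor $h^+$ has the flag given by the table. Moreover,

$$|s^+-f(s+\zeta)|\le\varepsilon, \tag{a.9}$$

$$|\dot s^+-f'(s+\zeta)(\dot s+\dot\zeta)|+\|\dot h^+\|\le\varepsilon\big(|\dot s|+|\dot\zeta|+\|\dot h\|\big), \tag{a.10}$$

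where dots denote tangent vectors. Indeed, at the reference weights both bounds hold with $\varepsilon/2$ if the approximation is close enough, because $\kappa|\dot h^+|\le\kappa|\Gamma|(|\dot s|+|\dot\zeta|+|P_2\dot h|)$. They persist for nearby weights, since $|\dot h|\le\|\dot h\|/\kappa$. For two states with the same flag, integration of (a.10) gives

$$\big|\Delta s^+-[f(\tilde s+\tilde\zeta)-f(s+\zeta)]\big|+\|\Delta h^+\|\le\varepsilon\big(|\Delta s|+|\Delta\zeta|+\|\Delta h\|\big), \tag{a.11}$$

where $\Delta s=\tilde s-s$, and similarly for the other differences.

Let $K_0=|A^\circ|+1$. Choose $\gamma\in(0,1)$ with $K_0^\gamma\le1.05$, and put $\varepsilon_1=\min\{L^{-1/\gamma},\kappa/400\}$. For $M$ large and weights near the reference weights, a restart has three properties:

(i) The new state is open.

(ii) For each $\eta_t$, the map $h\mapsto h^+$ has Lipschitz constant at most $\varepsilon_1$.

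(iii) The laws of the successors of $h$ and $\tilde h$ differ in total variation by at most $\varepsilon_1|h-\tilde h|$, which is at most $1/2$.

Properties (i) and (ii) hold because every argument of tanh exceeds $M^2-CM$ and $P\mathbf 1=0$. Property (iii) holds because changing $h$ amounts to translating the uniform vector $\eta_t$ by at most $C|h-\tilde h|/M$.

Let $U_0$ be an open ball of weights $(A,B,b)$, centered at the reference weights, on which all these statements hold and $|A|\le K_0$. Define $U$ by requiring that $(A,B,b)$ lie in the concentric ball of half the radius and that $|\beta-P_1'|<\kappa/2$. On $U$,

$$|\beta'v-P_1v|\le\|v\|/2,\qquad |\beta'h|\le3\ \text{ for open or locked }h. \tag{a.12}$$

Call a time *quiet* if $\sigma|\xi_t|$ is less than half the radius of $U_0$. At such a time the noise acts as a change of bias within $U_0$. Choose $\sigma_0$ so that quiet times have probability at least $1/2$ when $\sigma\le\sigma_0$.

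*Step 2: expansion.* On any interval of length $1/L$, one of $\sin Ls$ and $\cos Ls$ has $|f'|\ge L/4$ throughout, because $\cos(\pi/4+1/2)>1/4$. Call sine or cosine *good* at an open state if $|f'(s+\zeta)|\ge L/4$.

Let $\dot x=\dot s+\dot\zeta$, with $\dot\zeta$ the same at successive steps. Suppose that $|\dot x|\ge\max\{\|\dot h\|,|\dot\zeta|/2\}$. The right side of (a.10) is then at most $6\varepsilon|\dot x|$. Hence a good letter gives

$$|\dot x^+|\ge(L/8)|\dot x|,\qquad\|\dot h^+\|\le|\dot x^+|, \tag{a.13}$$

and this can be iterated.

*Step 3: proof of (a).* Let $L_t=\varepsilon_1$ at a quiet restart and $L_t=K_0$ otherwise. These i.i.d. variables are Lipschitz constants for $\Phi_t$, uniformly on $U$, and

$$EL_t^\gamma\le\varepsilon_1^\gamma+0.9K_0^\gamma<1. \tag{a.14}$$

Since $H$ is bounded, exponential forgetting follows. Jensen's inequality gives $E\log L_t<0$, so the top Lyapunov exponent is negative.

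One good letter applied to $\dot h=0$, $\dot\zeta=1$ yields a nonzero vector $v$ with $|P_1v|\ge\|v\|$. Start from this vector and an open state, now with $\dot\zeta=0$. At each step a quiet good letter has conditional probability at least $1/10$. By (a.13), $\varphi_n\ge c(L/80)^n$, so $\Lambda>0$.

*Step 4: a decisive word near every weight vector.* From here through Step 6, $\sigma=0$. Fix $\theta\in U$ and a large $n$, and let $r=(8/L)^n$. Write $\theta(\tau,z)$ for $\theta$ with sine and cosine shifted by $\tau$ and lock shifted by $z$.

We claim that there are $\tau\in[0,r]$ and a word of at most $3n+2$ letters, with no restart, having the following property. If it is read from any common open state by $\theta(\tau,0)$ and $\theta(\tau,r)$, the final values satisfy

$$\tilde s-s\ge1/16. \tag{a.15}$$

We construct the word using a reference run from $h=0$ with $z=0$. Begin with $n$ clears, which do not involve $\tau$. After $j$ further letters, let $x_j(\tau)=s_j(\tau)+\tau$. While the interval $x_j([0,r])$ has length at most $1/L$, append a letter that is good throughout it. By (a.13), $|dx_j/d\tau|\ge(L/8)^j$ during this procedure. Hence the length exceeds $1/L$ for some $j\le n$.

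Next append a letter that is good on a subinterval of length $1/L$. By (a.9), $x_{j+1}([0,r])$ has length at least $1/4-2\varepsilon-r>2\pi/L$. After one more sine, $s$ takes values above $1/2$ and below $-1/2$ as $\tau$ varies. Finish with $n$ locks, which preserve both inequalities. By continuity, there is $\tau\in[0,r]$ for which the final value of $s$ is zero. Fix this $\tau$.

Along the locks of the reference run, (a.9) gives $|\tanh Ls|\le|s^+|+\varepsilon$. Backward induction yields $|s|\le1/(2L)$ before each lock.

Now start from any other open state, still with $z=0$. By (a.11), each clear multiplies its distance $|\Delta s|+\|\Delta h\|$ from the reference run by at most $\varepsilon$. Each other letter multiplies that distance by at most $L+1$. Since $\varepsilon^n(L+1)^{2n+2}\to0$, this run has $|s|\le3/(4L)$ before each lock, for $n$ large and uniformly in the starting state.

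It remains to compare $z=0$ with $z=r$ from a common open state. Consider first *any* word without a restart. The two runs agree until the first lock. From then on $f(s)=\tanh Ls$ and $\Delta\zeta\in\{0,r\}$. If $\Delta s\ge\|\Delta h\|$, the bracket in (a.11) is at least $\delta(\Delta s+\Delta\zeta)$. The right side of (a.11) is then at most a quarter of the bracket. By induction,

$$\Delta s^+\ge\tfrac34\big[f(s+\Delta s+\zeta+\Delta\zeta)-f(s+\zeta)\big]\ge\|\Delta h^+\|\ge0. \tag{a.16}$$

For the constructed word, $\zeta=0$, $\Delta\zeta=r$ and $|s|\le3/(4L)$ at each lock. Also $f'\ge L/3$ on $[-1/L,1/L]$. Thus (a.16) gives

$$\Delta s^+\ge(L/4)\min\{\Delta s+r,\ 1/(4L)\}.$$

After $n$ locks, $\Delta s\ge\min\{(L/4)^nr,\,1/16\}=1/16$. This proves (a.15).

*Step 5: the other words cannot cancel it.* Run $\theta(\tau,0)$ and $\theta(\tau,r)$ from $h=0$ with the same random letters. At each restart, couple their uniform vectors so that the new states agree with maximal probability. Conditional on the letters, each network still receives i.i.d. uniform vectors.

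Let $I_t=1$ if the latest restart produced equal states, or if there has been none. Let $I_t=0$ otherwise. By (a.16), $\Delta s_t\ge\|\Delta h_t\|\ge\kappa|\Delta h_t|$ when $I_t=1$. Put

$$m_t=E(I_t\Delta s_t),\qquad p_t=P(I_t=0),\qquad\bar m=\limsup_t m_t.$$

Each letter is independent of the past, so property (iii) gives

$$p_t\le\tfrac45p_{t-1}+\tfrac15\big(\tfrac12p_{t-1}+\varepsilon_1\kappa^{-1}m_{t-1}\big).$$

It follows that $\limsup p_t\le\bar m/200$.

For large $t$, the latest letters consist of a restart followed by the word of Step 4 with probability at least $5^{-3n-3}$. The coupling at that restart succeeds with conditional probability at least $1/2$. By (a.15), $\bar m\ge5^{-3n-3}/32$.

Let $F_t$ be either $O_t$ or, in the setting of (d), $\frac12(Y_t-O_t)^2$. In the second case both networks use the same $Y_t$, which the independence assumption permits. By (a.12), $O_t-Y_t\in[1,10]$ in that case. In both cases $\Delta F_t\ge\Delta s_t/2$ when $I_t=1$, and $\Delta F_t\ge-50$ always. Writing $F=\lim_tEF_t$, we obtain

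$$F(\theta(\tau,r))-F(\theta(\tau,0))\ge\bar m/2-50\,\bar m/200\ge c\,125^{-n}. \tag{a.17}$$

*Step 6: proof of (b), (c) and (d).* The two points in (a.17) lie within $C(8/L)^n$ of $\theta$ and differ from it only in $B$. Since $(8/L)^\alpha<1/125$, $F$ is $\alpha$-rough at $\theta$ as a function of $B$ alone. The weight decay term is smooth, so (b) and (d) follow.

For a general target, the risk without weight decay is

$$\tfrac12E(Y_t-\beta'h_t)^2-\beta_0EY_t+\beta_0\,\beta'Eh_t+\tfrac12\beta_0^2.$$

If this failed to be $\alpha$-rough in $B$ for two values of $\beta_0$, subtraction would show that $\beta'Eh_t$ is not $\alpha$-rough in $B$. That contradicts (a.17). The risk is continuous by (a), so its set of differentiability points is measurable. Fubini's theorem completes (c).

*Step 7: proof of (e).* Apply Lemma A.1 to $W=U\cap\{|\beta_0|<k\}$ for each integer $k$, with $\iota$ the direction of the shift $\tau$. In a $W$-run, $|d_t|\le L_t|d_{t-1}|+C$. By (a.14), $E|d_t|^\gamma$ is bounded conditional on the initial values. Hence $\max_{t\le T}|d_t|\le T^{2/\gamma}$ with probability tending to one.

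Let $n=\lceil3\log T/\log(L/8)\rceil$, and divide $[T/2,T]$ into windows of length $2n$. Call a window successful if it consists of $n$ quiet restarts followed by $n$ quiet good letters, and ends with $|Y_t-\hat O_t|\ge c$. By (a.6), success has conditional probability at least $c10^{-2n}\ge cT^{-1/2}$. Thus some window is successful with probability tending to one.

In such a window, the restarts reduce $|d_t|$ from at most $T^{2/\gamma}$ to at most $T^{2/\gamma}\varepsilon_1^n\le T^{-1/\gamma}$. For large $T$, (a.13) then applies with $\dot h=d_t$ and $\dot\zeta=1$. At the end of the window $|\dot x|\ge T^3/2$, and (a.12) gives $|\beta_t'd_t|\ge|\dot x|/2-1$. So (a.5) holds with $\epsilon=1$. ∎

**PROOF OF PROPOSITION 4.1:** Condition on all inputs and on $\mathcal F_0$. Write $h_n=\Psi(u_1)$, where $u_1$ is the first argument of tanh and $\Psi$ depends on $\xi_2,\dots,\xi_n$. Then $J_n=D\Psi(u_1)A$.

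Let $h_n^\pm$ be the runs started from $h_1=\pm\mathbf 1$. Under either hypothesis, each $\Psi_i$ is monotone in each coordinate and lies between $h_{n,i}^-$ and $h_{n,i}^+$. Also, the order of these two numbers is nonrandom. Integrating first over the $j$th coordinate of the Gaussian vector $u_1$ gives

$$E|\partial_j\Psi_i(u_1)|\le\frac{E|h_{n,i}^+-h_{n,i}^-|}{\sigma\sqrt{2\pi}}=\frac{|Eh_{n,i}^+-Eh_{n,i}^-|}{\sigma\sqrt{2\pi}}.$$

Gaussian laws with covariance $\sigma^2I$ and means in a bounded set have a common component of mass $c>0$. The laws of $h_n^+$ and $h_n^-$ therefore differ in total variation by at most $(1-c)^{n-1}$. Thus $\varphi_n\le C(1-c)^{n-1}$. ∎

**PROOF OF COROLLARY 4.2:** By Proposition 4.1, $\Lambda<0$ throughout the parameter space. Since $Q(\theta)\ge\nu|\theta|^2/2$, Theorem 2.2(b) applies with $G$ a sufficiently large ball. ∎
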